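# Decision Analytics with Rank Uncertainty: A Linear Bound on the Likelihood Gap for Every Fixed Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a likelihood-based uncertainty set must be to contain the true rank of $n$ candidates. The data are independent pairwise comparisons, each correct with probability at least $p>1/2$, and the number of comparisons of each pair is fixed in advance. Zeng, Wang and He (2022) bound the expected likelihood gap between the estimated and true ranks by a sum over all pairs, which can be quadratic in $n$. We prove the bound $5(n-1)\tau$ for every such design, where $\tau=2\sqrt{p(1-p)}/(2p-1)$. We also show that the worst case over designs has order $\min\{n\tau,n^2\tau^2\}$. When every pair is compared $m$ times with accuracy exactly $p$, we determine the order of the expected gap for all $n$, $m$ and $p$. An exponential moment inequality gives an explicit radius for the uncertainty set that is linear in $n$ and independent of the design.

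**Keywords:** rank aggregation, noisy sorting, likelihood ratio, robust optimization.

## 1 Introduction

In many allocation problems, the value of a candidate is determined by its position in a rank that the decision maker observes only through noisy comparisons. Zeng et al. (2022) handle such problems by solving

$$\max_{\boldsymbol x\in\mathcal G}\ \min_{\pi\in U}\ h(\pi(\boldsymbol v),\boldsymbol x).\tag{1}$$

Here $\boldsymbol x$ is the decision, $h$ is the payoff, and $\pi(\boldsymbol v)$ assigns known values to the $n$ candidates according to the rank $\pi$. The uncertainty set $U$ contains the ranks whose relaxed likelihood is within $D$ of the maximum. It contains the true rank exactly when $D\ge\Delta^*$, where $\Delta^*$ is the likelihood gap between the *relaxed maximum likelihood estimator* (RMLE) and the truth. A loose bound on $\Delta^*$ therefore makes the decision needlessly conservative.

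Suppose that the pair $\{i,j\}$ is compared $W_{ij}$ times with accuracy at least $p$. The main theorem of Zeng et al. (2022) states that $\mathbb E\Delta^*\le\sum_{i<j}f(W_{ij},p)$ for an explicit function $f$. Its proof drops the transitivity constraints, so the bound is quadratic in $n$ when every pair is compared a fixed number of times. A union bound over all ranks gives order $n\log n$ for fixed $p$. For the design that compares each pair once, a linear bound with high probability follows for fixed $p$ from Braverman and Mossel (2008). We are not aware of a previous linear bound for arbitrary designs.

Our results assume independent outcomes and a design fixed in advance. Let $\tau$ be as in the abstract, and let $N_i$ be the number of comparisons involving candidate $i$. The contributions are the following.

1. We prove that $\mathbb E\Delta^*\le5(n-1)\tau$ for every design, together with a refinement that depends on the $N_i$ (Theorem 1).

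2. We give matching lower bounds when all accuracies equal $p$ (Theorem 2). The worst case over designs has order $\min\{n\tau,n^2\tau^2\}$. For each individual design with all $W_{ij}\le\tau^2$, the worst case over true ranks has order $\sum_i\min\{\sqrt{N_i},\tau\}$. For the balanced design $W_{ij}=m$, we find the order for all $n,m,p$.

3. We show that the radius $8\big(n-1+\frac17\log\frac1\alpha\big)/\log\frac p{1-p}$ has coverage at least $1-\alpha$ (Corollary 1). When $\tau\ge1$ and $\alpha$ is below an absolute constant, no radius valid for all designs is smaller by more than a constant factor.

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 contain the upper and lower bounds. Section 6 returns to problem (1), and Section 7 concludes.

## 2 Related Works

### 2.1 Rank Aggregation

The comparison model is also known as noisy sorting. Braverman and Mossel (2008) compare each pair once. For fixed $p$, they show that the maximum likelihood rank has total displacement $O(n)$ with high probability. They count ranks through displacement vectors, and our Lemma 1 extends this count to arbitrary designs. The extension uses the classical fact that an acyclic orientation is determined by its score vector; see Stanley (1980) and Kleitman and Winston (1981) for score vectors of general graphs.

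Mao et al. (2018) find the minimax Kendall tau error under uniform sampling of pairs. They use a modified estimator and leave open whether the logarithmic factors can be removed for maximum likelihood itself. For pure noise, Spencer (1971) and de la Vega (1983) show that the best rank of a random tournament has an advantage of order $n^{3/2}$. Sums of square roots of degrees appear in the lower bounds of Berger and Shor (1990) for acyclic subgraphs.

### 2.2 Empirical Risk Minimization

Ranks are binary classifiers of pairs with VC dimension $n-1$ (see Ailon 2012), and $\Delta^*$ is an excess empirical risk under bounded noise. Boucheron and Massart (2011) study such quantities as a high-dimensional Wilks phenomenon. The risk bounds of Massart and Nédélec (2006) and Giné and Koltchinskii (2006) contain a logarithmic factor. Zhivotovskiy and Hanneke (2018) relate this factor to the star number and refine it using local packing numbers. The star number of ranks is quadratic in $n$ (Example 1), so bounds stated through it and the VC dimension retain a factor $\log n$.

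Our Lemma 3 uses chaining with relative entropy, an idea found in Audibert and Bousquet (2007), Asadi et al. (2018) and Zhou et al. (2022). The device of revealing random coordinates, and the variance inequality that we use with it, come from Haussler (1995).

### 2.3 Robust Optimization

Wang et al. (2016) optimize over likelihood regions of distributions, and Zeng et al. (2022) carry this approach over to ranks. Other confidence sets for ranks are built from estimates of latent scores (Mogstad et al. 2024; Avelar Menendez et al. 2026), which the present model does not have. We change only the radius $D$, so the constraint generation algorithm of Zeng et al. (2022) applies unchanged.

## 3 Problem Formulation

Let $n\ge2$ and let $\pi^*$ be the true rank. A *design* is a deterministic array of nonnegative integers $W_{ij}=W_{ji}$, $i\ne j$, and $N_i=\sum_jW_{ij}$. Let $\mathcal C$ be the set of individual comparisons, with $W_{ij}$ elements for the pair $\{i,j\}$.

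For $e\in\mathcal C$, put $X_e=-1$ if its outcome agrees with $\pi^*$ and $X_e=1$ otherwise. The $X_e$ are independent, and a comparison of $i$ and $j$ is correct with probability $p_{ij}\ge p$, where $1/2<p<1$. This is the model of Zeng et al. (2022). They use independence across pairs for their likelihood and their tail bound, although their expectation bound does not need it.

Up to an additive constant, the relaxed likelihood $L(\pi)$ is the number of outcomes that agree with $\pi$. The RMLE $\hat\pi$ maximizes $L$, and

$$U=\{\pi:L(\hat\pi)-L(\pi)\le D\}.$$

Let $F_\pi\subseteq\mathcal C$ be the set of comparisons whose pair is ordered differently by $\pi$ and $\pi^*$, and write $X(B)=\sum_{e\in B}X_e$. Then $L(\pi)-L(\pi^*)=X(F_\pi)$. The gap, denoted $\Delta(A(\hat\pi),A(\pi^*))$ by Zeng et al., is thus

$$\Delta^*=\max_\pi X(F_\pi).\tag{2}$$

We use the parameters

$$q=1-p,\qquad\gamma=p-q,\qquad\theta=\log\frac pq,\qquad\beta=2\sqrt{pq},\qquad\tau=\frac\beta\gamma=\frac1{\sinh(\theta/2)}.$$

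They satisfy $2\gamma\le\theta\le2/\tau$ and $\beta^{-2}=1+\tau^{-2}=\cosh^2(\theta/2)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

Let $S_k$ be a sum of $k$ independent signs, each equal to $1$ with probability $q$, and put $g(k)=\mathbb E(S_k)_+$. In this notation, Zeng et al. (2022) prove

$$\mathbb E\Delta^*\le\sum_{i<j}g(W_{ij})\le\sum_{i<j}f(W_{ij},p).\tag{3}$$

The first inequality lets each pair be reversed independently of the others. The next example shows what this ignores.

**Example 1.** *Compare each candidate in the upper half of $\pi^*$ once with each candidate in the lower half. Any one of these $\lfloor n^2/4\rfloor$ comparisons can be reversed alone: move its two candidates to the boundary between the halves and exchange them. However, reversing exactly two comparisons with no common candidate creates a directed cycle of length four.*

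## 4 Constructing Uncertainty Sets

We first count the ranks near $\pi^*$, then bound exponential moments of $\Delta^*$, and finally choose $D$. The proofs are in the Electronic Companion.

### 4.1 Counting Ranks Near the Ground Truth

For $R\subseteq\mathcal C$, let $\mathcal F_R$ be the family of distinct sets $F_\pi\cap R$, and define

$$Z_R(u)=\sum_{B\in\mathcal F_R}e^{-u|B|}.$$

**Lemma 1.** *For every $R\subseteq\mathcal C$ and $u>0$, we have $Z_R(u)\le\coth^{n-1}(u/4)$.*

### 4.2 Exponential Moments

The first estimate is effective when comparisons are accurate.

**Lemma 2.** *For $0<\lambda<\theta$, we have $\mathbb Ee^{\lambda\Delta^*}\le\max_{R\subseteq\mathcal C}Z_R(\theta-\lambda)$.*

As $p\to1/2$, Lemmas 1 and 2 lose a factor $\log(1/\theta)$ in the expectation. The second estimate removes this factor.

**Lemma 3.** *For $0<s<1$,*

$$\mathbb Ee^{s\theta\Delta^*}\le\left(\frac{48e}{\beta^2(1-s)}\right)^{n-1}.$$

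### 4.3 Statistical Properties

Together, the three lemmas give our main result.

**Theorem 1.** *Suppose that the outcomes are independent and $p_{ij}\ge p$. For every fixed design, every true rank and every $0<s<1$,*

$$\mathbb Ee^{s\theta\Delta^*}\le\left(\min\left\{\frac{131}{1-s},\ \coth\frac{(1-s)\theta}4\right\}\right)^{n-1}.\tag{4}$$

*Moreover,*

$$\mathbb E\Delta^*\le(n-1)\min\{8/\theta,\ 5\tau\},\tag{5}$$

$$\mathbb E\Delta^*\le\sum_{i=1}^n\min\Big\{\sum_{j\ne i}g(W_{ij}),\ 16\sqrt{N_i},\ 16\tau\Big\}.\tag{6}$$

Inequality (4) controls both the coverage of $U$ and its size.

**Corollary 1.** *Under the assumptions of Theorem 1, let $0<\alpha<1$ and set*

$$\ell=n-1+\tfrac17\log\tfrac1\alpha,\qquad D=D_\alpha=8\ell/\theta.$$

*Each of the following events has probability at least $1-\alpha$:*

*(a) $\pi^*\in U$;*

*(b) $|F_\pi|\le48\ell/\gamma^2$ for all $\pi\in U$.*

**Remark.** Fix $\alpha$ and let $W_{ij}=m$. By part (b), every rank in $U$, including the RMLE, is within Kendall tau distance $O(n/(m\gamma^2))$ of $\pi^*$. With $N$ comparisons in total, this is $O(n^3/(N\gamma^2))$, the rate that Mao et al. (2018) obtain under uniform random sampling. In contrast, a radius at least as large as (3) admits every rank within distance $\binom n2g(m)/m$ of $\hat\pi$.

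## 5 Tightness of the Bounds

The lower bounds need two facts about the function $g$.

**Lemma 4.** *(a) For each $a>0$ there is $c_a>0$, depending only on $a$, such that $g(k)\ge c_a\sqrt k$ for $1\le k\le a\tau^2$.*

*(b) For positive integers $k,m$ with $m\ge\tau^2$, we have $g(km)\le C\beta^{(k-1)m}g(m)$.*

**Theorem 2.** *Suppose that the outcomes are independent, the design is fixed, and $p_{ij}=p$ for all pairs.*

*(a) For every design with all $W_{ij}\le\tau^2$,*

$$\max_{\pi^*}\mathbb E\Delta^*\asymp\sum_i\min\{\sqrt{N_i},\tau\}.$$

*(b) For all $n\ge2$ and $1/2<p<1$,*

$$\sup_{W,\pi^*}\mathbb E\Delta^*\asymp\min\{n\tau,\ n^2\tau^2\}.$$

*(c) Let $W_{ij}=m\ge1$ for all pairs. If $m\le\tau^2$, then $\mathbb E\Delta^*\asymp n\min\{\sqrt{nm},\tau\}$. If $m\ge\tau^2$, then $\beta^m\le2^{-1/2}$ and*

$$1-\beta^m\le\frac{\mathbb E\Delta^*}{(n-1)g(m)}\le1+C\beta^m.\tag{7}$$

*(d) There are absolute constants $c,\alpha_0>0$ such that, whenever $\tau\ge1$ and $0<\alpha<\alpha_0$, some design on $n$ candidates has $\mathbb P(\Delta^*\ge cD_\alpha)>\alpha$.*

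By (7), the bound (3) is too large by a factor of at least $cn$ for every balanced design with $m\ge\tau^2$. As $\beta^m\to0$, (7) also identifies the leading constant, uniformly in $n$.

Lemma 4 and Theorem 2 are proved in the Electronic Companion. The assumption of a fixed design cannot be dropped from Theorem 1.

**Proposition 1.** *Let $n$ be a power of two and $p_{ij}=p$. If pairs may be selected using earlier outcomes, there is a selection rule with $\mathbb E\Delta^*\ge\frac q2\,n\log_2n$.*

*Proof.* Run merge sort and treat every outcome as correct. The output agrees with all outcomes, so $\Delta^*$ equals the number of wrong outcomes. At least $\frac n2\log_2n$ comparisons are made, and each is wrong with probability $q$. □

## 6 Applications

**The price of robustness.** Assume that the relevant maxima are attained. Let $\hat{\boldsymbol x}$ solve (1) with $D=D_\alpha$, let $\hat z$ be its robust value, and let $z^*=\max_{\boldsymbol x\in\mathcal G}h(\pi^*(\boldsymbol v),\boldsymbol x)$.

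**Proposition 2.** *Under the assumptions of Theorem 1, let $W_{ij}=m\ge1$. Suppose that exchanging two neighbors in a rank changes $h$ by at most $K$ for every feasible decision. With probability at least $1-2\alpha$,*

$$z^*-\frac{48K\ell}{m\gamma^2}\le\hat z\le h(\pi^*(\boldsymbol v),\hat{\boldsymbol x}).$$

*Proof.* The right inequality holds when $\pi^*\in U$. On event (b) of Corollary 1, each rank in $U$ is at most $48\ell/(m\gamma^2)$ exchanges from $\pi^*$. Evaluating the robust objective at a decision attaining $z^*$ gives the left inequality. □

For instance, take $h=\pi(\boldsymbol v)^T\boldsymbol x$ with $v_j=j/n$ and $\mathcal G\subseteq[0,1]^n$. Then $K=1/n$, and for fixed $m,p,\alpha$ the loss stays bounded as $n$ grows.

**Choosing the radius.** The constant in $D_\alpha$ covers all noise levels at once. For a particular $p$, the second term of (4) and Markov's inequality give the valid radius

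$$D=\frac1\lambda\Big((n-1)\log\coth\frac{\theta-\lambda}4+\log\frac1\alpha\Big),\qquad0<\lambda<\theta.\tag{8}$$

Since $\mathbb Ee^{\theta X(F_\pi)}\le1$ for every $\pi$, the union bound gives the valid radius $\theta^{-1}\log(n!/\alpha)$. Table 1 shows that this is preferable for small $n$. One may always use the smallest of the radii.

| $n$ | Zeng et al. (2022), eq. (28) | Union bound | Radius (8) |
|---|---|---|---|
| 10 | 39 | 14 | 25 |
| 100 | 1,598 | 265 | 236 |
| 1,000 | 137,475 | 4,267 | 2,348 |

Table 1: Radii, rounded up, for $m=3$, $p=0.8$, $\alpha=0.05$ and $\lambda=0.9$.

## 7 Conclusion

For independent comparisons of accuracy at least $p>1/2$, transitivity keeps the expected likelihood gap below $5(n-1)\tau$ under every fixed design. We determined the order of the gap in the worst case over designs. When all accuracies equal $p$, we also determined it for all balanced designs and, for the worst true rank, for all designs with $W_{ij}\le\tau^2$. We have not determined the best absolute constants, or the order for each irregular design in which some pairs are compared more than $\tau^2$ times.

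## A Electronic Companion

### A.1 Proofs

By (2), $\Delta^*$ is nondecreasing in each $X_e$. A monotone coupling therefore lets us assume $p_{ij}=p$ in the proofs of Lemmas 2 and 3 and Theorem 1.

#### Lemma 1

*Proof.* Let $e^+$ and $e^-$ be the candidates in comparison $e$, with $\pi^*(e^+)<\pi^*(e^-)$. For $B\subseteq\mathcal C$, define

$$\sigma(B)=\sum_{e\in B}(\mathbf 1_{e^+}-\mathbf 1_{e^-})\in\mathbb Z^n,$$

where $\mathbf 1_i$ is the $i$th unit vector. The coordinates of $\sigma(B)$ sum to zero, and $\|\sigma(B)\|_1\le2|B|$.

Let $B=F_\pi\cap R$ and $B'\subseteq R$. The difference $\pi(e^+)-\pi(e^-)$ is at least $1$ on $B$ and at most $-1$ on $R\setminus B$. Hence

$$\sum_i\pi(i)\big(\sigma_i(B)-\sigma_i(B')\big)\ge|B\triangle B'|.$$

Thus $\sigma$ is injective on $\mathcal F_R$, and its first $n-1$ coordinates determine $B$. It follows that

$$Z_R(u)\le\Big(\sum_{k\in\mathbb Z}e^{-u|k|/2}\Big)^{n-1}=\coth^{n-1}(u/4).\qquad\square$$

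#### Lemma 2

*Proof.* We adapt the usual representation of binary noise through erasures. Define measures on $\{1,-1\}$ by

$$\nu_0=(q,\ p),\qquad\nu_1=(qe^\lambda,\ pe^{-\lambda}),\qquad\nu=(q,\ pe^{-\lambda}).$$

Put $b=p(1-e^{-\lambda})$ and $z=e^{\lambda-\theta}$. Then $\nu$ has total mass $1-b$, and

$$\nu_0=\nu+b\,\delta_{-1},\qquad\nu_1=\nu+bz\,\delta_1.$$

By (2),

$$\mathbb Ee^{\lambda\Delta^*}=\sum_{y\in\{\pm1\}^{\mathcal C}}\max_\pi\prod_{e\in F_\pi}\nu_1(y_e)\prod_{e\notin F_\pi}\nu_0(y_e).$$

Expand the product, and let $R$ be the set of coordinates at which the point mass is selected. With $B(y,R)=\{e\in R:y_e=1\}$, the product equals

$$\sum_Rb^{|R|}z^{|B(y,R)|}\,I[B(y,R)=F_\pi\cap R]\prod_{e\notin R}\nu(y_e).$$

Replacing the indicator by $I[B(y,R)\in\mathcal F_R]$ gives an upper bound that does not depend on $\pi$. Summing over $y$ yields

$$\mathbb Ee^{\lambda\Delta^*}\le\sum_Rb^{|R|}(1-b)^{|\mathcal C|-|R|}Z_R(\theta-\lambda).$$

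The right side is an average of the numbers $Z_R(\theta-\lambda)$. □

#### Lemma 3

We use the following result of Haussler (1995).

**Lemma 5.** *Let $\xi$ be a random vector taking values in a subset of $\{0,1\}^R$ of VC dimension at most $d$, where $R$ is finite. Then $\sum_{e\in R}\mathbb E\operatorname{Var}(\xi_e\mid\xi_{R\setminus\{e\}})\le d$.*

The family $\mathcal F_R$ has VC dimension at most $d=n-1$. Indeed, any $n$ comparisons contain a cycle, possibly formed by two comparisons of the same pair, and no rank orients it cyclically.

*Proof of Lemma 3.* Put $\lambda=s\theta$ and

$$\kappa=-\log(qe^\lambda+pe^{-\lambda})=\log\cosh(\theta/2)-\log\cosh(\lambda-\theta/2).$$

As a function of $\lambda\in[0,\theta]$, this vanishes at both endpoints and has second derivative at most $-\beta^2$. Therefore

$$\kappa\ge\tfrac12\beta^2\lambda(\theta-\lambda)>0.\tag{9}$$

*Step 1: change of measure.* Let $P$ be the law of $X$, let $M=\mathbb E_Pe^{\lambda\Delta^*}$, and let $Q(y)=P(y)e^{\lambda\Delta^*(y)}/M$. Then

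$$\log M=\lambda\mathbb E_Q\Delta^*-\mathrm{KL}(Q\|P).\tag{10}$$

For the rest of the proof, $X$ has law $Q$. Let $\xi\in\{0,1\}^{\mathcal C}$ be the indicator of $F_{\hat\pi}$, with ties broken deterministically. Thus $\xi$ is a function of $X$ and $\Delta^*=\langle X,\xi\rangle$. Put $r=\mathbb E\sum_e\xi_e$.

Let $T=(T_e)$ be independent uniform variables on $[0,1]$, independent of $X$. For $k\ge0$, define

$$\rho_k=\min\{1,\tfrac32\lambda^24^k\},\qquad R_k=\{e:T_e\le\rho_k\},$$

$$a_k=\mathbb E[X\mid T,\xi_{R_k}],\qquad b_k=\mathbb E[\xi\mid T,\xi_{R_k}].$$

These are martingales in the same filtration. Once $\rho_k=1$, they are constant in $k$ and $b_k=\xi$. Orthogonality of increments gives

$$\mathbb E\Delta^*=\mathbb E\langle a_0,b_0\rangle+\sum_{k\ge1}\mathbb E\langle a_k-a_{k-1},\,b_k-b_{k-1}\rangle.\tag{11}$$

*Step 2: information in the revealed coordinates.* Let $\phi(t)\ge0$ be the relative entropy of a sign with mean $t$ with respect to a sign with mean $-\gamma$. Put $J_k=\mathbb E\sum_e\phi(a_{k,e})$.

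Relative entropy with respect to the product measure $P$ is at least the sum of the marginal relative entropies. Also, $\xi_R$ is a function of $X$. Hence, for each fixed $R$,

$$\mathbb E\sum_e\phi\big(\mathbb E[X_e\mid\xi_R]\big)\le\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid\xi_R)\,\|\,P\big)=\mathrm{KL}(Q\|P)+H(\xi_R),$$

where $H$ is Shannon entropy. Gibbs' inequality gives $H(\xi_R)\le\log Z_R(u)+u\,\mathbb E\sum_{e\in R}\xi_e$. Take $u=\kappa/\rho_k$, apply Lemma 1, and average over $R=R_k$. We obtain

$$J_k\le\mathrm{KL}(Q\|P)+\kappa r+d\log\coth\frac\kappa{4\rho_k}.\tag{12}$$

Since $\phi''(t)=1/(1-t^2)\ge1$, the function $\phi(t)-t^2/2$ is convex. Conditional Jensen's inequality and orthogonality then give

$$\tfrac12\,\mathbb E\|a_k-a_{k-1}\|^2\le J_k-J_{k-1}.\tag{13}$$

*Step 3: the remaining variance.* Put $V_k=\mathbb E\|\xi-b_k\|^2$, so that $\mathbb E\|b_k-b_{k-1}\|^2=V_{k-1}-V_k$. For fixed $R$, let $\omega_e(R)=\mathbb E\operatorname{Var}(\xi_e\mid\xi_{R\setminus\{e\}})$. The event $e\in R_k$ is independent of $R_k\setminus\{e\}$, so Lemma 5 gives

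$$V_k\le\mathbb E\sum_e\omega_e(R_k)=\frac1{\rho_k}\,\mathbb E\sum_{e\in R_k}\omega_e(R_k)\le\frac d{\rho_k}.$$

Since $V_k=0$ when $\rho_k=1$, in all cases

$$V_k\le\frac{2d}{3\lambda^24^k}.\tag{14}$$

*Step 4: summation.* The variational formula for relative entropy gives $\lambda t\le\phi(t)-\kappa$. The coordinates of $b_0$ lie in $[0,1]$ and $\phi\ge0$, so

$$\lambda\mathbb E\langle a_0,b_0\rangle\le J_0-\kappa r.$$

For the $k$th increment in (11), use $\lambda\langle a,b\rangle\le2^{-k-1}\|a\|^2+2^{k-1}\lambda^2\|b\|^2$. By (13) and summation by parts,

$$\begin{aligned}\lambda\mathbb E\Delta^*&\le-\kappa r+J_0+\sum_{k\ge1}2^{-k}(J_k-J_{k-1})+\frac{\lambda^2}2\sum_{k\ge1}2^k(V_{k-1}-V_k)\\&=-\kappa r+\sum_{k\ge0}2^{-k-1}J_k+\frac{\lambda^2}2\Big(2V_0+\sum_{k\ge1}2^kV_k\Big).\end{aligned}$$

By (14), the last term is at most $d$. The weights $2^{-k-1}$ sum to one, so (10) and (12) give

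$$\log M\le d+d\sum_{k\ge0}2^{-k-1}\log\coth\frac\kappa{4\rho_k}.$$

From $\coth t\le1+1/t$ we get $\coth(\kappa/(4\rho_k))\le4^k(1+6\lambda^2/\kappa)$. Using $\sum_kk2^{-k-1}=1$ and (9), we conclude that

$$M^{1/d}\le4e\Big(1+\frac{12s}{\beta^2(1-s)}\Big)\le\frac{48e}{\beta^2(1-s)}.\qquad\square$$

#### Theorem 1

*Proof of (4).* Lemmas 1 and 2 give the second term of the minimum. If $\theta\ge1/30$, that term is at most $1+120/(1-s)\le131/(1-s)$. If $\theta<1/30$, use Lemma 3 and $48e\cosh^2(1/60)<131$.

*Proof of (5).* Take $s=7/8$. Since $8\cdot131<e^7$,

$$\mathbb Ee^{7\theta\Delta^*/8}\le e^{7(n-1)}.\tag{15}$$

Jensen's inequality gives $\mathbb E\Delta^*\le8(n-1)/\theta$. If $\theta\le2$, then $8/\theta\le4\sinh(1)\,\tau\le5\tau$.

If $\theta>2$, take $s=1/\theta$ in (4) and use $\log\coth(t/2)\le1/\sinh t$. This gives

$$\mathbb E\Delta^*\le\frac{n-1}{\sinh((\theta-1)/2)}.$$

The ratio $\sinh(\theta/2)/\sinh((\theta-1)/2)$ decreases in $\theta$ and equals $2\cosh(1/2)<5$ at $\theta=2$. This proves (5).

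*Proof of (6).* For $R\subseteq\mathcal C$, let $\Delta_R=\max_\pi X(F_\pi\cap R)$ be the gap of the subdesign $R$. For any partition of $\mathcal C$, $\Delta^*$ is at most the sum of the gaps of the parts. We first show that if $R$ involves at most $v$ candidates, then

$$\mathbb E\Delta_R\le4\sqrt{v|R|}.\tag{16}$$

For $|R|\le4v$, this follows from $\Delta_R\le|R|$. Otherwise put $\gamma'=2\sqrt{v/|R|}<1$. By (5), $\mathbb E\Delta_R\le4v/\gamma$, which suffices if $\gamma\ge\gamma'$. If $\gamma<\gamma'$, couple $X$ with independent signs $X'_e\le X_e$ of mean $-\gamma'$. Then

$$\Delta_R(X)\le\Delta_R(X')+\sum_{e\in R}(X_e-X'_e).$$

The right side has expectation at most $4v/\gamma'+\gamma'|R|=4\sqrt{v|R|}$, which proves (16).

Let $A$ be the set of candidates for which the first term attains the minimum in (6). Treating each pair separately, the comparisons touching $A$ contribute at most $\sum_{i\in A}\sum_jg(W_{ij})$.

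For $k\ge0$, put $A_k=\{i\notin A:N_i\ge\tau^24^{-k}\}$. Let $\mathcal C_0$ consist of the comparisons within $A_0$. For $k\ge1$, let $\mathcal C_k$ consist of those within $A_k$ but not within $A_{k-1}$. Each of the latter has an endpoint in $A_k\setminus A_{k-1}$, so $|\mathcal C_k|\le4^{1-k}\tau^2|A_k|$. Apply (5) to $\mathcal C_0$ and (16) to the other parts:

$$\sum_{k\ge0}\mathbb E\Delta_{\mathcal C_k}\le8\sum_{k\ge0}\tau2^{-k}|A_k|=8\sum_{i\notin A}\ \sum_{k\ge0:\ \tau2^{-k}\le\sqrt{N_i}}\tau2^{-k}\le16\sum_{i\notin A}\min\{\sqrt{N_i},\tau\}.\qquad\square$$

#### Corollary 1

*Proof.* Part (a) follows from (15) and Markov's inequality.

For (b), put $\delta=\gamma/(2+2\gamma)\ge\gamma/4$. Obtain $X'$ from $X$ by independently replacing each coordinate by $1$ with probability $\delta$. Then $\mathbb EX'_e\le-\gamma/2$. Hence (15) applies to the gap $\Delta'$ of $X'$, with a parameter $\theta'\ge\gamma$. Moreover,

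$$\Gamma:=\max_\pi\big\{(1-\delta)X(F_\pi)+\delta|F_\pi|\big\}\le\mathbb E[\Delta'\mid X].$$

Jensen's inequality gives $\mathbb Ee^{7\theta'\Gamma/8}\le e^{7(n-1)}$, so $\Gamma\le8\ell/\gamma$ with probability at least $1-\alpha$.

Every $\pi\in U$ satisfies $X(F_\pi)\ge\Delta^*-D_\alpha\ge-4\ell/\gamma$. On the event above, $\delta|F_\pi|\le12\ell/\gamma$, and therefore $|F_\pi|\le48\ell/\gamma^2$. □

#### Lemma 4

*Proof.* Let $S_k^0$ be a sum of $k$ independent fair signs. Then

$$\mathbb P(S_k=t)=\beta^ke^{-\theta t/2}\,\mathbb P(S_k^0=t).\tag{17}$$

(a) Put $\mu=\mathbb E(S_k^0)_+$. Hölder's inequality and $\mathbb E(S_k^0)^4\le3k^2$ give $\mu\ge\sqrt{k/12}$. Also $\mathbb E(S_k^0)_+^2=k/2$. Apply Jensen's inequality under the law weighted by $(S_k^0)_+/\mu$. With $\theta\le2/\tau$ and $\beta^k\ge e^{-k/(2\tau^2)}$, this gives

$$g(k)\ge\beta^k\mu\,e^{-\theta k/(4\mu)}\ge e^{-a/2-\sqrt{3a}}\sqrt{k/12}.$$

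(b) Let $t_k\in\{1,2\}$ have the parity of $k$. Put $z=e^{-\theta}$ and

$$G_k=\frac{\beta^ke^{-\theta t_k/2}}{\sqrt k\,(1-z)^2}.$$

The positive values of $S_k$ have the form $t_k+2j$ with $j\ge0$, and $j+1\le t_k+2j\le2(j+1)$. Since $\mathbb P(S_k^0=t)\le k^{-1/2}$, (17) gives $g(k)\le2G_k$ for all $k\ge1$.

Now let $r=\lfloor\sqrt m\rfloor$. For $0\le j<r$, the value $t=t_m+2j$ is at most $\min\{m,2\sqrt m\}$. Stirling's formula gives $\mathbb P(S_m^0=t)\ge c/\sqrt m$ for these values. Consequently,

$$\frac{g(m)}{G_m}\ge c(1-z)^2\sum_{j<r}(j+1)z^j=c\big(1-z^r(1+r(1-z))\big)\ge c\big(1-e^{-\theta r}(1+\theta r)\big).$$

Because $m\ge\tau^2$ and $r\ge\sqrt m/2$, we have $\theta r\ge\sqrt m\operatorname{arsinh}(m^{-1/2})\ge\operatorname{arsinh}1$. Thus $g(m)\ge cG_m$. Finally, $t_{km}\ge t_m$, so $G_{km}\le\beta^{(k-1)m}G_m$. □

#### Theorem 2

*Proof of (a).* The upper bound is (6). For the lower bound, discard the candidates with $N_i=0$ and put

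$$k_i=\min\{N_i,\tau^2\},\qquad w_i=k_i/N_i.$$

Give the candidates independent uniform positions $T_i\in[0,1]$, and let $\pi^*$ be their order. Independently, declare each candidate *mobile* with probability $\varepsilon\le1/2$. The signs $X_e$ are independent of these choices.

For a mobile $i$, let $B_i$ be the set of its comparisons with immobile candidates $j$ such that $T_i<T_j<T_i+w_i$. Move $i$ to $T_i+w_i$ if $X(B_i)>0$, and let $\pi$ be the resulting rank.

The set $F_\pi$ consists of the sets $B_i$ of the moved candidates, together with some comparisons between two mobile candidates. The signs of the latter were not used to construct $\pi$, so each has conditional mean $-\gamma$. A pair $\{i,j\}$ is both mobile and reversed with probability at most $\varepsilon^2(w_i+w_j)$. Since $\sum_{i<j}W_{ij}(w_i+w_j)=\sum_ik_i$,

$$\mathbb E\Delta^*\ge\varepsilon\sum_i\mathbb E\big[g(|B_i|)\mid i\text{ mobile}\big]-\gamma\varepsilon^2\sum_ik_i.\tag{18}$$

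Condition on $i$ being mobile and on a value $T_i\le1/2$. Then $|B_i|=\sum_jW_{ij}I_j$, where the $I_j$ are independent indicators with means in $[w_i/4,w_i]$. The mean $\mu$ of $|B_i|$ lies in $[k_i/4,k_i]$. As $W_{ij}\le k_i$, its second moment is at most $\mu^2+k_i\mu\le5\mu^2$. The Paley–Zygmund and Markov inequalities give

$$\mathbb P\big(k_i/8\le|B_i|\le40k_i\big)\ge\frac1{20}-\frac1{40}.$$

By Lemma 4(a), the $i$th conditional expectation in (18) is at least $c_1\sqrt{k_i}$, for an absolute $c_1\in(0,1]$ independent of $\varepsilon$. Also $\gamma k_i\le\gamma\tau\sqrt{k_i}\le\sqrt{k_i}$. Taking $\varepsilon=c_1/2$ gives

$$\mathbb E\Delta^*\ge\frac{c_1^2}4\sum_i\sqrt{k_i}.$$

This holds on average over $\pi^*$, and hence for some $\pi^*$.

*Proof of (b).* Since $\mathbb Ee^{\theta S_k}=1$,

$$g(k)\le\sum_{t\ge1}e^{-\theta t}=q/\gamma\le\tau^2/2.$$

The upper bound follows from this and from (3) and (5).

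If $\tau\ge1$, compare each of $\lfloor n/2\rfloor$ disjoint pairs $\lfloor\tau^2\rfloor$ times. By Lemma 4(a), $\mathbb E\Delta^*=\lfloor n/2\rfloor\,g(\lfloor\tau^2\rfloor)\ge cn\tau$.

If $\tau<1$, then $\gamma^2>1/2$ and $\tau^2\le8q$. Put $k=\min\{\lfloor n/2\rfloor,\lfloor q^{-1/2}\rfloor\}$. Take $\lfloor n/(2k)\rfloor\ge n/(4k)$ disjoint copies of Example 1, each on $2k$ candidates. Their gaps add. A copy has gap at least one whenever it contains a wrong outcome, which happens with probability $1-(1-q)^{k^2}\ge qk^2/2$. Thus

$$\mathbb E\Delta^*\ge nqk/8\ge c\min\{n^2\tau^2,n\tau\}.$$

*Proof of (c).* By symmetry, we may take $\pi^*$ to be the identity. The case $m\le\tau^2$ follows from (a). Suppose that $m\ge\tau^2$. Then $\beta^{-2m}\ge1+m/\tau^2\ge2$.

For the lower bound, let $Y_i$ be the sum of the signs for the pair $\{i,i+1\}$, and put $Y_0=0$. Exchange this pair whenever $Y_i>0$ and $Y_{i-1}\le0$. The exchanged pairs are disjoint, and $\mathbb P(S_m>0)\le\mathbb Ee^{\theta S_m/2}=\beta^m$. By independence, $\mathbb E\Delta^*\ge(n-1)g(m)(1-\beta^m)$.

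For the upper bound, call a permutation of an interval of length at least two a *block* if it preserves no nonempty proper initial segment. Every permutation splits into blocks and fixed points, and each of its inversions lies within a block. Hence

$$\Delta^*\le\sum_{\text{blocks }\sigma}\big(X(F_\sigma)\big)_+.$$

A block with $k$ inversions is a product of $k$ adjacent transpositions. Every adjacent transposition of its interval must occur in this product, so the block has length at most $k+1$. Given its left endpoint, it is determined by its inversion table padded with zeros, which is a list of $k$ nonnegative integers with sum $k$. There are $\binom{2k-1}k\le4^{k-1}$ such lists. Therefore

$$\mathbb E\Delta^*\le(n-1)\sum_{k\ge1}4^{k-1}g(km).$$

If $\beta^m\le1/8$, applying Lemma 4(b) to the terms $k\ge2$ gives (7). If $\beta^m>1/8$, then $1+m/\tau^2<64$, and Lemma 4(a) gives $g(m)\ge c\sqrt m\ge c\tau$. By (5), the ratio in (7) is then at most an absolute constant, and hence at most $C\beta^m$.

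*Proof of (d).* Let $w=\lfloor\tau^2\rfloor$. By Lemma 4(a), $g(w)\ge c_2\tau$ for an absolute $c_2\in(0,1]$. Since $\mathbb ES_w<0$, we also have $\mathbb E(S_w)_+^2\le\operatorname{Var}S_w\le\tau^2$.

Compare each of $r$ disjoint pairs $w$ times. Then $\mathbb E\Delta^*\ge c_2r\tau$ and $\mathbb E(\Delta^*)^2\le r^2\tau^2$. The Paley–Zygmund inequality gives

$$\mathbb P(\Delta^*\ge c_2r\tau/2)\ge c_2^2/4=:\alpha_0.$$

With $r=\lfloor n/2\rfloor$, we obtain a design for which $\Delta^*\ge cn\tau$ with probability greater than $\alpha$.

With $r=1$, we obtain $\mathbb P(S_w\ge c_2\tau/2)\ge\alpha_0$. A single pair compared $kw$ times therefore has $\mathbb P(\Delta^*\ge c_2k\tau/2)\ge\alpha_0^k$. The largest $k$ with $\alpha_0^k>\alpha$ satisfies $k\ge1$ and $2k\ge\log\alpha/\log\alpha_0$. This gives a design for which $\Delta^*\ge c\tau\log(1/\alpha)$ with probability greater than $\alpha$.

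Finally, $\tau\ge1$ implies $\theta\tau\ge2\operatorname{arsinh}1>1$, so $D_\alpha\le8\tau(n+\log(1/\alpha))$. One of the two designs thus satisfies the claim. □
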